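\documentclass{article}

\usepackage{fullpage,times}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\secref}[1]{Sec.~\ref{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}

\title{On the Price of Bandit Information: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

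\begin{document}

\maketitle

\begin{abstract}
Shamir showed that bandit linear optimization over a shifted Euclidean ball,
or over a cylinder, has regret $\Omega(d\sqrt{T})$, which is $d$ times the
full-information regret. We give a short proof of both lower bounds. It
consists of one second-moment computation and one integration by parts in a
single variable, and needs no information-theoretic inequality. It also gives
slightly more than the original: the loss vectors are bounded, with no
$\sqrt{\log(T)}$ penalty, and the cylinder bound extends to every horizon.
\end{abstract}

\section{Introduction}

Bandit linear optimization is played for $T$ rounds over a compact domain
$\Wcal\subset\reals^d$. In round $t$, a player selects $\bw_t\in\Wcal$, an
adversary selects $\bx_t\in\reals^d$, and the player is told only the number
$\inner{\bx_t,\bw_t}$. The player tries to keep down its expected regret,
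\[
\E\left[\sum_{t=1}^{T}\inner{\bx_t,\bw_t}\right]
-\min_{\bw\in\Wcal}\E\left[\sum_{t=1}^{T}\inner{\bx_t,\bw}\right].
\]
Dani, Hayes and Kakade \cite{DHK07} conjectured that hiding $\bx_t$ in this
way increases the regret by a factor of order at most $\sqrt{d}$. Shamir
\cite{Shamir15} refuted the conjecture. He proved $\Omega(d\sqrt{T})$ lower
bounds for a Euclidean ball shifted off the origin and for a cylinder, two
domains on which full information allows $\Ocal(\sqrt{T})$ regret.

The proofs we know for lower bounds of this type take one of four routes:
\begin{itemize}
  \item \emph{Testing signs} \cite{Shamir15}, \cite[Thm.~24.2]{LS20}. The
      regret is reduced to a binary test for each coordinate. Each test is
      then handled by Pinsker's inequality, the chain rule for the
      Kullback-Leibler (KL) divergence, and the formula for the divergence
      between Gaussians.
  \item \emph{Computing the posterior} \cite{RT10,ZDV26}. With a Gaussian
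      prior and Gaussian noise, one can track the posterior covariance
      matrix. Such a prior violates the norm constraint on the mean loss, so
      a truncation argument must be added in the present setting.
  \item \emph{Fano's method} \cite{RHJR23,CFHQRX24}. A bound on mutual
      information is combined with a bound on the measure of spherical caps.
  \item \emph{The van Trees inequality} \cite{GL95}, applied to bandits in
      \cite{GZ09,GB24} among others. The regret is related to a squared
      estimation error, which is then bounded using the Fisher information of
      the observations and of a smooth prior.
\end{itemize}
Apart from \cite{Shamir15}, these bandit results assume additive noise of a
fixed size. That model captures the shifted ball but not the cylinder, where
the player can lower the noise by paying regret.

This paper derives both of Shamir's bounds from a single lemma, proved from
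first principles. The lemma bounds the player's expected loss directly. There
is no reduction to testing or estimation, no divergence between distributions,
no posterior computation, and no tail estimate or truncation. The complete
argument is in \secref{sec:proofs} and relies on no outside result.

\subsection{Proof Technique and Main Ideas}

Let $n=d-1$. We hide a vector $\btheta$, uniform on a cube of half-width
$r/\sqrt{n}$, in the last $n$ coordinates of the mean loss. A player who knew
$\btheta$ could gain $r/2$ per round from these coordinates. A player who
chooses $\hat{\bu}$ there gains $-\E\inner{\btheta,\hat{\bu}}$. Since this is
linear in $\btheta$, we can integrate by parts, which replaces $\btheta$ by
about $r^2/n$ times the gradient of the log-likelihood. That gradient is a sum
of $T$ orthogonal terms, each a scalar multiple of the corresponding query.
When the noise has constant size, its norm is therefore of order $\sqrt{T}$
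\emph{in every dimension}. So the player gains $\Ocal(r^2\sqrt{T}/n)$, which
is well below $r/2$ if $r$ is a small multiple of $n/\sqrt{T}$.

The ingredients have earlier sources. The shape of the hard instances (a drift
and constant noise in the first coordinate, and noise of size $1/\sqrt{n}$
elsewhere) is from \cite{Shamir15}, as is the trade-off between regret and
noise on the cylinder. The integration by parts is a Stein identity. It is
close to the first step in the proof of the van Trees inequality, and we use
it as in the fingerprinting lemma and the score attack of differential privacy
\cite{SU15,BSU17,CWZ23}. Our cosine-squared noise density is the usual van
Trees prior \cite{Tsy09}, and our treatment of a weighted sum of noise
variables is modeled on the proof of Stam's inequality
\cite{Stam59,Blachman65}. Our contribution is to combine these into a direct
proof.

\section{Preliminaries}

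Throughout, $d>1$, $n=d-1$, $T\geq 1$, and $\norm{\cdot}$ is the Euclidean
norm. We split points of $\reals^d$ as $\bw=(w_0,\bu)$ with $w_0\in\reals$ and
$\bu\in\reals^n$, and likewise write $\bw_t=(w_{t,0},\bu_t)$.

Our adversary draws the loss vectors i.i.d.\ from a distribution with mean
$\bar{\bx}$. Besides regret, we consider the \emph{expected error} of a point
$\hat{\bw}\in\Wcal$ which the player outputs after the last round, namely
$\E\inner{\bar{\bx},\hat{\bw}}-\min_{\bw\in\Wcal}\inner{\bar{\bx},\bw}$.
On a convex domain, the regret is $T$ times the error of
$\frac{1}{T}\sum_t\bw_t$, so error lower bounds give regret lower bounds.

Let $\norm{\bx}_*=\max_{\bw\in\Wcal}|\inner{\bx,\bw}|$. We call a distribution
\emph{bounded} if $\norm{\bx}_*\leq 1$ almost surely. The theorems of
\cite{Shamir15} allow the adversary any \emph{valid} distribution, meaning
that $\norm{\bar{\bx}}_*\leq 1$ and $\Pr(\norm{\bx}_*>z)\leq 2e^{-z^2/2}$ for
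$z\geq 1$. Every bounded distribution is valid, so our statements imply those
theorems.

\section{Expected Error}

The first result contains \cite[Thm.~2]{Shamir15}.

\begin{theorem}\label{thm:ball}
Let $\Wcal\subset\reals^d$ be the Euclidean ball of radius $1$ centered at
$(2,0,\ldots,0)$. For every player, possibly randomized, some bounded
distribution gives
\[
\E\inner{\bar{\bx},\hat{\bw}}-\min_{\bw\in\Wcal}\inner{\bar{\bx},\bw}
~\geq~\frac{1}{200}\min\left\{1,\frac{d-1}{\sqrt{T}}\right\}.
\]
\end{theorem}

Hence the regret is $\Omega(d\sqrt{T})$ once $T\geq d^2$. On this domain
$\norm{\bx}\leq\norm{\bx}_*$, so with full information, online gradient
descent has regret $\Ocal(\sqrt{T})$ against bounded losses \cite{Zin03}. The
price of bandit information is thus $\Omega(d)$. In \cite{Shamir15}, passing
to bounded losses takes a separate argument and costs a $\sqrt{\log(T)}$
factor. For a related Gaussian construction on $\ell_p$ balls, Bubeck, Cohen
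and Li \cite{BCL18} remark that bounded losses could be used with additional
technical work.

\section{From Error to Regret}

The second result covers the cylinder, and more generally any subset of it
which keeps the corners of a cube in its top face.

\begin{theorem}\label{thm:cylinder}
Let $\Wcal$ be the cylinder $[-1,1]\times\{\bu\in\reals^n:\norm{\bu}\leq 1\}$,
or any compact subset of it containing $\{1\}\times\{\pm 1/\sqrt{n}\}^n$. For
every player, possibly randomized, some bounded distribution gives
\[
\E\left[\sum_{t=1}^{T}\inner{\bar{\bx},\bw_t}\right]
-T\min_{\bw\in\Wcal}\inner{\bar{\bx},\bw}
~\geq~\frac{1}{360}\min\left\{T,~n\sqrt{T},~n^{1/3}T^{2/3}\right\}.
\]
If $T\geq d^4/16$, the right-hand side is at least $(d-1)\sqrt{T}/720$.
\end{theorem}

This contains \cite[Thm.~3]{Shamir15}, with the same condition on $T$. It also
contains the bound for the hypercube $[-1,1]^d$ in \cite[Thm.~6]{Shamir15}.
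Indeed, dividing the last $n$ coordinates of the hypercube by $\sqrt{n}$ gives
a domain of the above form, and multiplying the same coordinates of the loss
vectors by $\sqrt{n}$ leaves the game unchanged.

\section{Proofs}\label{sec:proofs}

\subsection{The Construction and the Main Lemma}

Let $\varphi(z)=\cos^2(\pi z/2)$ for $|z|\leq 1$, and $\varphi(z)=0$
otherwise. This is a continuously differentiable probability density on
$\reals$. Given $b\in\{0,1\}$ and $r\in(0,1]$, put $\mu=r/\sqrt{n}$. The
adversary draws $\btheta$ uniformly from $[-\mu,\mu]^n$, once, and then plays
\[
\bx_t=(-b,\btheta)+D\bxi_t,\qquad
D=\mathrm{diag}\left(1,\tfrac{1}{\sqrt{n}},\ldots,\tfrac{1}{\sqrt{n}}\right),
\]
where the entries $\xi_{t,0},\ldots,\xi_{t,n}$ of all the $\bxi_t$ are drawn
independently from $\varphi$.

We take $b=0$ in \thmref{thm:ball} and $b=1$ in \thmref{thm:cylinder}. In both
cases, $|\inner{\bx_t,\bw}|\leq(b+1)|w_0|+2\norm{\bu}\leq 5$ on $\Wcal$.
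Dividing the loss vectors by $5$ therefore gives a bounded distribution for
each $\btheta$. This does not affect what the player learns, so we work with
$\bx_t$ and divide the final bounds by $5$. From now on, expectations include
the draw of $\btheta$. It suffices to prove the bounds on average over
$\btheta$, and by conditioning on the player's random seed, we may assume that
the player is deterministic.

We compare the player with the unit vector
$\bu^*=-\mathrm{sign}(\btheta)/\sqrt{n}$. Since $\E|\theta_i|=\mu/2$, it
satisfies $\E\inner{\btheta,\bu^*}=-r/2$.

\begin{lemma}\label{lem:main}
Assume $\norm{\bu_t}\leq 1$ for all $t$, and let $\hat{\bu}\in\reals^n$ be a
function of the observed losses with $\norm{\hat{\bu}}\leq 1$. Then
\[
\E\inner{\btheta,\hat{\bu}-\bu^*}~\geq~
\frac{r}{4}\left(1-\frac{10r^2V}{n^2}\right),
\qquad\text{where}\quad
V=\E\left[\sum_{t=1}^{T}\frac{1}{w_{t,0}^2+1/n}\right].
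\]
\end{lemma}

\begin{proof}
\emph{The likelihood.} We first write the signal as a shift of the noise. Let
\[
\by_t=\bxi_t+\inner{\btheta,\bu_t}\bh_t,\qquad\text{where}\quad
\bh_t=\frac{D\bw_t}{\norm{D\bw_t}^2}
\quad(\bh_t=\mathbf{0}\text{ if }\bw_t=\mathbf{0}).
\]
The loss observed in round $t$ equals $\inner{\by_t,D\bw_t}-bw_{t,0}$. By
induction, $\bw_t$ is a function of $\by_1,\ldots,\by_{t-1}$ alone, and
$\hat{\bu}$ is a function of $\by=(\by_1,\ldots,\by_T)$ alone. Given
$\btheta$, the density of $\by$ is thus
\[
p(\by|\btheta)=\prod_{t=1}^{T}\prod_{j=0}^{n}
\varphi\big(y_{t,j}-\inner{\btheta,\bu_t}h_{t,j}\big).
\]
Fixing $\by$ fixes every $\bu_t$ and $\bh_t$, so $p$ is continuously
differentiable in $\btheta$, and $\nabla_{\btheta}\,p=p\,\bs$ with
\[
\bs=\sum_{t=1}^{T}\inner{\bg_t,\bh_t}\bu_t,\qquad
g_{t,j}=-\frac{\varphi'(\xi_{t,j})}{\varphi(\xi_{t,j})}
=\pi\tan\left(\frac{\pi\xi_{t,j}}{2}\right).
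\]
(Where $p=0$, its gradient vanishes because $p\geq 0$, and we set
$\bs=\mathbf{0}$.)

\emph{The second moment.} Given $\btheta$ and the rounds before $t$, the
entries of $\bg_t$ are independent, with mean zero and variance
$\pi^2\int_{-1}^{1}\sin^2(\pi z/2)\,dz=\pi^2$. Also, since
$\norm{\bu_t}\leq 1$, we have
$\norm{D\bw_t}^2\geq(w_{t,0}^2+1/n)\norm{\bu_t}^2$, and so
$\norm{\bh_t}^2\norm{\bu_t}^2\leq 1/(w_{t,0}^2+1/n)$. The terms of $\bs$ are
therefore square-integrable martingale differences, and
\begin{equation}\label{eq:moment}
\E\norm{\bs}^2~=~\pi^2\sum_{t=1}^{T}\E\left[\norm{\bh_t}^2\norm{\bu_t}^2\right]
~\leq~10V.
\end{equation}

\emph{Integration by parts.} For each $i$, with $\by$ and the other
coordinates of $\btheta$ held fixed,
\[
\int_{-\mu}^{\mu}\theta_i\,p\,d\theta_i
~=~\int_{-\mu}^{\mu}\frac{\mu^2-\theta_i^2}{2}\,
\frac{\partial p}{\partial\theta_i}\,d\theta_i
~=~\int_{-\mu}^{\mu}\frac{\mu^2-\theta_i^2}{2}\,s_i\,p\,d\theta_i .
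\]
Multiply by $\hat{u}_i(\by)/(2\mu)^n$ and integrate over the remaining
variables; the integrals converge absolutely by \eqref{eq:moment}. Summing
over $i$ and applying the Cauchy-Schwarz inequality, we obtain
\[
\E\inner{\btheta,\hat{\bu}}
~=~\E\left[\sum_{i=1}^{n}\frac{\mu^2-\theta_i^2}{2}\,s_i\hat{u}_i\right]
~\geq~-\frac{\mu^2}{2}\,\E\norm{\bs}
~\geq~-\frac{r^2}{2n}\sqrt{10V}.
\]
Hence $\E\inner{\btheta,\hat{\bu}-\bu^*}\geq\frac{r}{2}(1-q)$ for
$q=r\sqrt{10V}/n$, and the lemma follows from $1-q\geq(1-q^2)/2$.
\end{proof}

\subsection{Proof of \thmref{thm:ball}}

Take $b=0$ and $r=\frac{1}{5}\min\{1,n/\sqrt{T}\}$, and write
$\hat{\bw}=(\hat{w}_0,\hat{\bu})$. Every point of $\Wcal$ has $w_0\geq 1$, so
$V\leq T$. Since $(2,\bu^*)\in\Wcal$, \lemref{lem:main} shows that the
expected error is at least
\[
\E\inner{\btheta,\hat{\bu}-\bu^*}
~\geq~\frac{r}{4}\left(1-\frac{10}{25}\right)~\geq~\frac{r}{8}.
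\]
Dividing by $5$ gives the theorem. \qed

\subsection{Proof of \thmref{thm:cylinder}}

Take $b=1$ and $r=\frac{1}{9}\min\{1,\,n/\sqrt{T},\,(n/T)^{1/3}\}$. Let
$\hat{\bu}=\frac{1}{T}\sum_t\bu_t$, and let $Z=\E\sum_t(1-w_{t,0})\geq 0$ be
the regret paid in the first coordinate. For $w\in[-1,1]$, the quantity
$1/(w^2+1/n)$ is at most $4$ if $w\geq 1/2$, and at most $n\leq 2n(1-w)$
otherwise. Hence $V\leq 4T+2nZ$. Since $(1,\bu^*)\in\Wcal$, \lemref{lem:main}
shows that the expected regret is at least
\[
Z+T\,\E\inner{\btheta,\hat{\bu}-\bu^*}
~\geq~Z\left(1-\frac{5r^3T}{n}\right)
+\frac{rT}{4}\left(1-\frac{40r^2T}{n^2}\right)
~\geq~\frac{rT}{8},
\]
because $5r^3T/n\leq 5/729$ and $40r^2T/n^2\leq 40/81$. Dividing by $5$ gives
the first claim. If $T\geq d^4/16$, then $\sqrt{T}\geq d^2/4\geq n$, so
$T\geq n\sqrt{T}$. Moreover,
$n^{1/3}T^{2/3}=n\sqrt{T}\,(T/n^4)^{1/6}\geq n\sqrt{T}/2$. This gives the
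second claim. \qed

\begin{thebibliography}{99}

\bibitem{Blachman65}
N.~M. Blachman.
\newblock The convolution inequality for entropy powers.
\newblock {\em IEEE Transactions on Information Theory}, 11(2), 1965.

\bibitem{BCL18}
S.~Bubeck, M.~B. Cohen, and Y.~Li.
\newblock Sparsity, variance and curvature in multi-armed bandits.
\newblock In {\em ALT}, 2018. arXiv:1711.01037.

\bibitem{BSU17}
M.~Bun, T.~Steinke, and J.~Ullman.
\newblock Make up your mind: The price of online queries in differential
privacy.
\newblock In {\em SODA}, 2017.

\bibitem{CWZ23}
T.~T. Cai, Y.~Wang, and L.~Zhang.
\newblock Score attack: A lower bound technique for optimal differentially
private learning.
\newblock arXiv:2303.07152, 2023.

\bibitem{CFHQRX24}
F.~Chen, D.~J. Foster, Y.~Han, J.~Qian, A.~Rakhlin, and Y.~Xu.
\newblock Assouad, Fano, and Le Cam with interaction: A unifying lower bound
framework and characterization for bandit learnability.
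\newblock arXiv:2410.05117, 2024.

\bibitem{DHK07}
V.~Dani, T.~P. Hayes, and S.~M. Kakade.
\newblock The price of bandit information for online optimization.
\newblock In {\em NIPS}, 2007.

\bibitem{GL95}
R.~D. Gill and B.~Y. Levit.
\newblock Applications of the van Trees inequality: A Bayesian Cram\'er-Rao
bound.
\newblock {\em Bernoulli}, 1, 1995.

\bibitem{GZ09}
A.~Goldenshluger and A.~Zeevi.
\newblock Woodroofe's one-armed bandit problem revisited.
\newblock {\em Annals of Applied Probability}, 19(4), 2009.

\bibitem{GB24}
A.~G\"u\c{c}l\"u and S.~Bose.
\newblock Tangential randomization in linear bandits (TRAiL): Guaranteed
inference and regret bounds.
\newblock arXiv:2411.12154, 2024.

\bibitem{LS20}
T.~Lattimore and C.~Szepesv\'ari.
\newblock {\em Bandit Algorithms}.
\newblock Cambridge University Press, 2020.

\bibitem{RHJR23}
N.~Rajaraman, Y.~Han, J.~Jiao, and K.~Ramchandran.
\newblock Statistical complexity and optimal algorithms for non-linear ridge
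bandits.
\newblock arXiv:2302.06025, 2023.

\bibitem{RT10}
P.~Rusmevichientong and J.~N. Tsitsiklis.
\newblock Linearly parameterized bandits.
\newblock {\em Mathematics of Operations Research}, 35(2), 2010.

\bibitem{Shamir15}
O.~Shamir.
\newblock On the complexity of bandit linear optimization.
\newblock In {\em COLT}, 2015. Theorem numbers refer to arXiv:1408.2368.

\bibitem{Stam59}
A.~J. Stam.
\newblock Some inequalities satisfied by the quantities of information of
Fisher and Shannon.
\newblock {\em Information and Control}, 2(2), 1959.

\bibitem{SU15}
T.~Steinke and J.~Ullman.
\newblock Interactive fingerprinting codes and the hardness of preventing
false discovery.
\newblock In {\em COLT}, 2015. arXiv:1410.1228.

\bibitem{Tsy09}
A.~B. Tsybakov.
\newblock {\em Introduction to Nonparametric Estimation}.
\newblock Springer, 2009.

\bibitem{ZDV26}
Y.~Zhu, J.~C. Duchi, and B.~Van Roy.
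\newblock Prior diffusiveness and regret in the linear-Gaussian bandit.
\newblock arXiv:2601.02022, 2026.

\bibitem{Zin03}
M.~Zinkevich.
\newblock Online convex programming and generalized infinitesimal gradient
ascent.
\newblock In {\em ICML}, 2003.

\end{thebibliography}

\end{document}
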